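# Personalized Short-lived High-volume Bandits: What a Longer Lifetime Buys

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform receives $k=n^\rho$ new items per round, may show each for only $w$ further rounds, and serves $n$ users. Jia et al. (2023) analyzed this problem for identical users and asked what happens under personalization. We study their question when an item's mean rewards form a Gaussian vector over the users, with arbitrary covariance. We prove a lower bound on the loss of every policy, given by a $w$-stage variational formula in the prior's learning curve. The bound is exact to first order for every covariance when $w=1$, and for every user taxonomy and every $w$. For high-dimensional embeddings we also determine the optimal loss: a single round of exploration is optimal whatever the lifetime. At the highest volume, the best policy earns a $\cos\frac{\pi}{w+2}$ fraction of the clairvoyant reward on a scale-free taxonomy. It earns one half on an embedding with the same learning curve. When rewards are conversions, with means uniform on $[0,1]$, we obtain the exact polynomial exponent of the loss on balanced taxonomies.

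## 1. Introduction

A content platform has little time to find the audience for a new item. The item may expire within a day, and hundreds of others compete for the same impressions. Jia et al. (2023) captured this situation in the *Short-lived High-volume Bandits* (SLHVB) problem. For priors with bounded density, they gave a policy with loss $\tilde O(n^{-\min\{\rho,\,w/(2w+2)\}})$ and a lower bound of $\Omega(n^{-\min\{\rho,1/2\}})$.

In their model all users have the same taste, and personalization is the first open direction they list. The obstacle is a conflict over traffic. A large group of users can test many items but learns only what the group likes on average. A small group learns what its members like but can test few items. A longer lifetime suggests a remedy: test items on broad groups first, and pass the winners to narrower ones. We determine how much this can gain and show that it sometimes gains nothing.

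Our model has three elements.

- **Short lifetime and high volume.** Arms arrive and expire as in SLHVB.
- **One play per user.** In each round every user receives one arm, and all feedback arrives together.
- **Correlated tastes.** Each arm's mean rewards are jointly Gaussian across users. This covers linear, kernel and random-effects models of user features.

### 1.1. Our Contributions

1. **A Lower Bound for Every Gaussian Prior.** We define an explicit quantity $\Lambda_w$ from the prior's learning curve. Up to lower-order terms, every policy loses at least $\Lambda_w$ (Theorem 3).
2. **Matching Policies.**
   - (a) One round of exploration with Zipf-distributed traffic loses $\Lambda_1$ on every Gaussian prior (Theorem 1). This settles $w=1$.
   - (b) A nested knockout policy loses $\Lambda_w$ on all *local* priors (Theorem 2). These include arbitrary taxonomies and mixtures of radial kernels.
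3. **When Lifetime Is Worthless.** If all pairwise correlations between users are small, the optimal loss is $\Lambda_1$ for every $w$ (Theorem 4).
4. **Explicit Solutions.** We find the exact threshold for vanishing relative loss, prove the cosine law, and quantify the shortfall of cluster-then-optimize. We also find the exact loss exponent for conversions (Theorem 6).

## 2. Literature Review

### 2.1. Multi-armed Bandits

**Mortal, Many-armed and Batched Bandits.** SLHVB combines expiring arms (Chakrabarti et al. 2008), many arms drawn from a prior (Wang et al. 2008, Bayati et al. 2020), and limited adaptivity (Perchet et al. 2016). The theory in these papers gives each arm a single mean.

**Personalization.** Krause and Ong (2011) use Gaussian process priors over contexts, and Bresler and Karzand (2021) study latent user and item types. The closest policies to ours are those of Perchet and Rigollet (2013) and Jiang and Ma (2024), which eliminate arms on successively finer partitions. They prove minimax rates for smooth rewards and a persistent set of arms. Singhvi et al. (2026) find the exact Bayes regret of a high-dimensional Gaussian linear bandit with one shared parameter. Here polynomially many separate reward functions compete for data.

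### 2.2. Multi-stage Selection

Selection in stages goes back to Cochran (1951), and Zhong and Hong (2022) study knockout procedures. Our device of running all schedules side by side is that of Hyperband (Li et al. 2018). The concavity in Lemma 1(a) is standard in Bayesian design (Chaloner 1984).

Sums like (1) below describe extremes and algorithmic thresholds of random energy models (Bovier and Kurkova 2004, Addario-Berry and Maillard 2018). The latter paper also estimates an internal node of a tree by averaging leaves. These works seek one good leaf of one field, whereas we need a good field for every leaf.

## 3. Formulation

Fix $w\ge1$ and $\rho\in(0,1]$. In each round $t$, a *cohort* of $k=\lfloor n^\rho\rfloor$ arms arrives and stays available in rounds $t,\dots,t+w$. Larger $\rho$ would not help the learner, who can play at most $(w+1)n$ arms of a cohort. Arm $a$ has mean reward $\mu_a(x)$ for user $x\in[n]$.

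**Assumption 1 (Gaussian Prior).** The vectors $\mu_a$ are i.i.d. $N(0,\Sigma)$. The matrix $\Sigma$ is known, has unit diagonal, and may depend on $n$.

In round $t$, a possibly randomized policy $\pi$ assigns an available arm $\pi_t(x)$ to each user. It then observes the corresponding means plus independent $N(0,1)$ noise. Its *loss* is
$$\mathrm{Loss}_n(\pi)=\limsup_{T\to\infty}\frac1{nT}\sum_{t\le T}\sum_x \mathbb E\Big[\max_{a\text{ available}}\mu_a(x)-\mu_{\pi_t(x)}(x)\Big].$$
Let $\mathrm{Loss}_n^*$ be the infimum over policies.

Write $L=\log n$, and let $b(j)=\sqrt{2\log j}+O(1)$ be the expected maximum of $j$ independent standard normals. The clairvoyant reward is $b((w+1)k)=\sqrt{2\rho L}+O(1)$. Limits are as $n\to\infty$, and constants may depend on $w$.

A *design* is a nonnegative diagonal matrix $D$, where $D_y$ counts an arm's plays on user $y$. The variance of $\mu_a(x)$ that it explains is
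$$v_x(D)=\big[\Sigma-(I+\Sigma D)^{-1}\Sigma\big]_{xx}.$$

**Definition 1 (Learning Curve).** The learning curve of user $x$ is $U_x(s)=v_x(n^{-s}I)$.

Thus $U_x(s)$ measures what is learned about each arm when $n^s$ arms share the traffic.

**Definition 2 (Selection Value).** For nonincreasing $U:[0,\rho]\to[0,1]$, let
$$\Gamma_\ell(U,\rho)=\sup_{\rho\ge s_1\ge\dots\ge s_\ell\ge s_{\ell+1}=0}\ \sum_{i=1}^{\ell}\sqrt{(u_i-u_{i-1})(s_i-s_{i+1})},\tag{1}$$
where $u_0=0$ and $u_i=U(s_i)$. Define
$$\Lambda_\ell=\sqrt{2L}\,\Big(\sqrt\rho-\frac1n\sum_x\Gamma_\ell(U_x,\rho)\Big).$$

In (1), stage $i$ tests $n^{s_i}$ arms, reveals a further variance $u_i-u_{i-1}$, and keeps $n^{s_{i+1}}$ arms.

## 4. Upper Bounds

We first give a policy for all priors, then one that uses the whole lifetime. Proofs are in the E-Companion.

### 4.1. One Round of Exploration

The *Zipf policy* treats users independently. With probability $1/L$ a user explores, receiving the $a$-th newly arrived arm with probability proportional to $1/a$. Otherwise the user receives the arm of the previous cohort with the highest posterior mean for that user.

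**Theorem 1 (Loss of the Zipf Policy).** *Uniformly over $\Sigma$, the Zipf policy has loss at most $\Lambda_1+O(\sqrt{\log L})$.*

### 4.2. Local Priors

To use later rounds, the users whose feedback informs $x$ should also share $x$'s shortlist.

**Definition 3 (Local Prior).** A sequence of priors is *local* if there are partitions $\mathcal P_s$ of the users, coarsening as $s\in(0,1)$ grows, and nonincreasing functions $R_x:(0,1)\to[0,1]$ with the following property. Let $C_s(x)$ be the cell of $x$. Draw $S\in(0,1)$ and $X\in[n]$ uniformly and independently, and draw $Y$ uniformly from $C_S(X)$. Then
$$(S-\log_n|C_S(X)|)_+,\qquad |\Sigma_{XY}-R_X(S)|,\qquad (U_X(S)-R_X(S))_+\tag{2}$$
all tend to zero in probability.

**Proposition 1 (Examples).** *The following priors are local.*

*(i) Taxonomies: $\mu_a(x)$ is the sum of independent centered Gaussian effects, one for each segment containing $x$. Any two segments are nested or disjoint. Subject to Assumption 1, their sizes and variances are arbitrary.*

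*(ii) Radial mixtures: the users form a grid $[N]^d$ with $d$ fixed, and $\Sigma_{xy}=\int \exp(-\|x-y\|^2/r^2)\,\nu_n(dr)$ for any probability measure $\nu_n$ on $(0,\infty)$.*

### 4.3. The Nested Knockout Policy

A *tournament* has levels $s_1>\dots>s_\ell$ with $\ell\le w$, and group sizes $g_1,\dots,g_\ell$. Let $k_i=g_i\cdots g_\ell$ and $m=\lceil L^3\rceil$.

**Algorithm 1 (Nested Tournament).** Place $k_1$ arms of a new cohort in a fixed bracket. In the cohort's $i$-th round, for $i=1,\dots,\ell$, each cell of $\mathcal P_{s_i}$ does the following.

1. Take the $k_i$ survivors of the parent cell, or all entrants if $i=1$.
2. Attach to the $k_i$ bracket slots disjoint random *panels* of $m$ users of the cell. Show each arm $a$ to its slot's panel, and record the average reward $\hat\mu_{a,i}$.
3. Compute the *score* $Z_{a,i}$, the $i$-th Gram–Schmidt orthonormalization of $\hat\mu_{a,1},\dots,\hat\mu_{a,i}$ under the prior, given the panels.
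4. Keep the highest scorer in each bracket group of $g_i$ arms.

The last survivor in a cell of $\mathcal P_{s_\ell}$ is that cell's *champion*.

Fix $\varepsilon<\rho/2$ with $1/\varepsilon$ an integer. By averaging, there is an offset $\xi_n\in(0,\varepsilon)$ such that the quantities (2) tend to zero in probability with $S$ fixed at any point of
$$\mathcal G=\{\xi_n+j\varepsilon:j\ge1\}\cap(0,\rho].$$
A *plan* is a sequence $s_1>\dots>s_\ell$ in $\mathcal G$, with $\ell\le w$, $s_{\ell+1}=\varepsilon$ and $g_i=\lfloor n^{s_i-s_{i+1}}\rfloor$. Its *value* for $x$ is the sum in (1) with $u_i=R_x(s_i)$. It is *admissible* for $x$ if every $u_i-u_{i-1}$ is at least $\varepsilon$. The empty plan, which plays a new arm, has value zero.

The *nested knockout policy* runs every plan on every cohort. To keep panels disjoint, it gives each user a fresh uniform (plan, stage) label in each round, and draws panels from users with the matching label. A cell with too few such users abandons that tournament. A user who is on no panel receives the latest champion of that user's most valuable admissible plan, or a new arm if the tournament was abandoned.

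**Theorem 2 (Loss of Nested Knockout).** *On local priors, this policy has loss at most $\Lambda_w+(O(\sqrt\varepsilon)+o(1))\sqrt L$.*

## 5. Lower Bounds

**Theorem 3 (Lower Bound I).** *Uniformly over $\Sigma$, every policy has loss at least $\Lambda_w-O(\sqrt{\log L})$.*

The proof ranks the arms by how well they are known for a given user. However traffic is targeted, the $j$-th arm is known no better than under the uniform design $(w/j)I$. Ranks are fixed before a round's rewards arrive, which limits how lucky a well-known arm can be afterwards.

The second bound concerns the opposite geometry. Call a sequence of priors *incoherent* if $\max_{x\ne y}|\Sigma_{xy}|\to0$. Rewards can still be highly predictable, because many weak correlations add up.

**Theorem 4 (Lower Bound II).** *On incoherent priors, $\mathrm{Loss}_n^*\ge\Lambda_1-o(\sqrt L)$.*

Here each observation informs many users, and no arm is on the shortlist of unusually many of them. Retesting therefore cannot be aimed at the users who need it.

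Combining the four theorems, with $\varepsilon\to0$, gives our main result.

**Theorem 5 (Optimal Loss).** *For every Gaussian prior,*
$$\Lambda_w-O(\sqrt{\log L})\le\mathrm{Loss}_n^*\le\Lambda_1+O(\sqrt{\log L}).$$
*In particular the bounds match when $w=1$. For every $w$,*
$$\mathrm{Loss}_n^*=\begin{cases}\Lambda_w+o(\sqrt L)&\text{on local priors},\\ \Lambda_1+o(\sqrt L)&\text{on incoherent priors}.\end{cases}$$

Each term of (1) is at most $\Gamma_1$. So on every Gaussian prior the Zipf policy earns at least a $1/w$ fraction of the optimal reward, up to $O(\sqrt{\log L})$.

## 6. Explicit Solutions

### 6.1. Two Priors with One Learning Curve

Let $U:[0,1]\to[0,1]$ be continuous and nonincreasing, with $U(0)=1$. In the *balanced taxonomy with profile $U$*, the $n=2^d$ users are the leaves of a complete binary tree. Here $\Sigma_{xy}=U(j/d)$, where $j$ is the height of the lowest common ancestor of $x$ and $y$. For $\gamma\in(0,1]$, the *scale-free* profile
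$$U^\gamma(s)=\min\{1,(1-s)/\gamma\}$$
has about $n^\gamma$ distinct user types and equal variance at each level.

In the *Zipf embedding*, $\mu_a(x)=\sum_{j\le n^\gamma}\sqrt{\lambda_j}\,\phi_{xj}\theta_{aj}$. The $\lambda_j\propto1/j$ sum to one, the $\theta_{aj}$ are independent standard normals, and the known features $\phi_{xj}$ are independent random signs. Statements about it hold with probability $1-o(1)$ over the features.

**Proposition 2 (Learning Curves).** *For each $\ell$, the average of $\Gamma_\ell(U_x,\rho)$ tends to $\Gamma_\ell(U,\rho)$ on a balanced taxonomy, and to $\Gamma_\ell(U^\gamma,\rho)$ on the Zipf embedding. The embedding is incoherent.*

**Corollary 1 (Threshold).** *On the scale-free taxonomy, the optimal loss is a vanishing fraction of the clairvoyant reward if and only if*
$$(1-\rho)\sum_{j=0}^{w-1}(\rho/\gamma)^j\ge\gamma.$$
*On the Zipf embedding the condition is $\rho+\gamma\le1$, for every $w$.*

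*Proof.* The supremum in (1) is attained. By Cauchy–Schwarz, it equals $\sqrt\rho$ exactly when $u_w=1$ and $s_{i+1}=\rho(1-u_i)$ for all $i\ge0$. This forces $u_i=\min\{1,(1-\rho+\rho u_{i-1})/\gamma\}$. Solving the recursion gives the condition. For the embedding, use the case $w=1$. ∎

For example, when $\rho=\gamma$ the taxonomy's threshold is $\rho\le w/(w+1)$.

**Corollary 2 (Cosine Law).** *If $\rho=\gamma=1$, the optimal fraction of the clairvoyant reward tends to $\cos\frac\pi{w+2}$ on the scale-free taxonomy, and to $\frac12$ on the Zipf embedding.*

*Proof.* Put $s_0=1$ and $y_i=\sqrt{s_i-s_{i+1}}$. Then (1) maximizes $\sum_{i=1}^wy_{i-1}y_i$ over nonnegative unit vectors. This is half the largest adjacency eigenvalue of the path on $w+1$ vertices, and that eigenvalue is $2\cos\frac\pi{w+2}$. ∎

A *cluster-then-optimize* policy fixes a partition of the users. Each cluster chooses a multiset of arms from its own past data and deals it to its members uniformly at random.

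**Proposition 3 (Fixed Clusters).** *On a balanced taxonomy, every cluster-then-optimize policy loses at least $\Lambda_1-o(\sqrt L)$.*

In the taxonomy of Corollary 2, fixed clusters therefore earn at most 50% for every lifetime. The optimum is about 71% for $w=2$ and 90% for $w=5$.

### 6.2. Conversions

In the field experiment of Jia et al., an impression counts as a conversion if its duration exceeds a threshold. Suppose accordingly that the learner observes the Gaussian response as before, but earns one if it is positive and zero otherwise. The mean reward $\Phi(\mu_a(x))$ is then uniform on $[0,1]$, as their bounded-density assumption allows. Define the loss with these means.

Call $r\ge0$ *attainable* if there are $0\le\ell\le w$, levels $1\ge s_1\ge\dots\ge s_\ell\ge0$, and $\rho\ge h_1\ge\dots\ge h_{\ell+1}=0$ with
$$h_i+(r-\beta_{i-1})_+\le s_i\quad(1\le i\le\ell),\qquad r\le\beta_\ell.\tag{3}$$
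Here $u_0=0$, $u_i=U(s_i)$, and
$$\beta_i=\frac1{2-u_i}\Big(\sum_{j=1}^i\sqrt{(u_j-u_{j-1})(h_j-h_{j+1})}\Big)^2.$$
Stage $i$ tests $n^{h_i}$ arms in cells of $n^{s_i}$ users, and its survivors fail to convert with probability about $n^{-\beta_i}$. Let $r_w$ be the largest attainable $r$.

**Theorem 6 (Loss Exponent).** *On the balanced taxonomy with profile $U$, the optimal conversion loss is $n^{-r_w+o(1)}$.*

For $U(s)=1-s$ and $\rho=1$, one stage requires $2r\le s_1(1-s_1)$, so $r_1=1/8$. The choice $s=(0.75,0.25)$, $h=(0.53,0.09)$ shows that $r_2\ge0.22$. One more round thus reduces the loss by a polynomial factor.

## 7. Conclusion and Future Directions

The learning curve limits what a longer lifetime can buy. Local priors attain that limit, and incoherent priors gain nothing to first order. Three questions remain open.

1. **Intermediate priors.** For $w\ge2$ and priors in neither class, we have only the two-sided bound of Theorem 5.
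2. **Finite populations.** Our formulas are first-order, and their error terms decay slowly.
3. **Binary feedback.** Theorem 6 assumes that the response is observed. Its lower bound persists when only the conversion is observed, but need not be tight.

# E-Companion

## EC.1. Preliminaries

For Theorems 1–4 it suffices to bound the expected reward in each round $t>w$. Over the available arms, $\mathbb E\max_a\mu_a(x)^2=O(L)$. By Cauchy–Schwarz, an event of probability $o(1)$ therefore contributes $o(\sqrt L)$ to that reward.

We call a probability *negligible* if it is eventually smaller than every negative power of $n$. Throughout, $X$ is an independent uniform user.

**Lemma 1 (Explained Variance).** *Let $p>0$, and let $\Sigma=\Sigma'+\Sigma''$ with both summands positive semidefinite.*

*(a) $v_x$ is nondecreasing and concave.*

*(b) $v_x(D)\le\Sigma'_{xx}+\sum_y(\Sigma''_{xy})^2D_y$.*

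*(c) Let $K=(I+p\Sigma)^{-1}\Sigma$. Then $|K_{xy}|\le1$, $\sum_xK_{xy}^2\le1/p$, and $v_x(D)\le v_x(pI)+\sum_yK_{xy}^2D_y$.*

*(d) $\sum_xv_x(pI)\ge\operatorname{tr}\Sigma'-\operatorname{rank}(\Sigma')/p$.*

*Proof.* The posterior mean is the best linear predictor, so
$$v_x(D)=\max_\alpha\Big\{2(\Sigma\alpha)_x-\alpha^\top\Sigma\alpha-\sum_y\alpha_y^2/D_y\Big\},\tag{4}$$
where $\alpha_y=0$ whenever $D_y=0$. The objective is nondecreasing in $D$ and jointly concave in $(\alpha,D)$. This gives (a).

For (b), use $2(\Sigma'\alpha)_x-\alpha^\top\Sigma'\alpha\le\Sigma'_{xx}$, drop $-\alpha^\top\Sigma''\alpha$, and maximize each coordinate. This argument does not need a unit diagonal.

For (c), note that $K$ is the posterior covariance under $pI$. Hence $v_x(pI+D)-v_x(pI)$ is the variance that $D$ explains under prior covariance $K$. Apply (b) to that prior with $\Sigma'=0$, and use (a). The other claims follow from $0\preceq K\preceq\Sigma$ and $K^2\preceq K/p$.

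For (d), an eigenvalue $\sigma$ of $\Sigma$ contributes $p\sigma^2/(1+p\sigma)\ge(\sigma-1/p)_+$ to the sum. The largest $\operatorname{rank}(\Sigma')$ eigenvalues total at least $\operatorname{tr}\Sigma'$. ∎

**Lemma 2 (Relaxed Constraints).** *Let $\delta\ge0$, $0=\tau_0\le\dots\le\tau_w\le1$ and $\rho+\delta\ge h_1\ge\dots\ge h_{w+1}=0$. Suppose that $\tau_i\le U(h_i-\delta)+\delta$ whenever $h_i>\delta$. Then*
$$\sum_i\sqrt{(\tau_i-\tau_{i-1})(h_i-h_{i+1})}\le\Gamma_w(U,\rho)+2\sqrt\delta.$$

*Proof.* Replace $h_i$ by $(h_i-\delta)_+$, and then $\tau_i$ by $(\tau_i-\delta)_+$. By subadditivity of the square root and Cauchy–Schwarz, each replacement lowers the sum by at most $\sqrt\delta$. Discard the terms with $h_i=0$. The remaining $\ell\le w$ terms satisfy $\tau_i\le U(h_i)$.

Join the points $P_i=(\tau_i,h_{i+1})$, $0\le i\le\ell$, by segments, and continue horizontally to $(1,0)$. Give a segment the length $\sqrt{|\Delta\tau\,\Delta h|}$. Put $s_1=h_1$ and $Q_0=P_0$. Recursively, let $Q_i=(U(s_i),s_{i+1})$ be the last point of the path with first coordinate $U(s_i)$.

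The $Q_i$ appear in order along the path. If $Q_{i-1}$ is at or after $P_{i-1}$, then $s_i\le h_i$, so $U(s_i)\ge\tau_i$ and $Q_i$ is at or after $P_i$. Hence $s_{\ell+1}=0$. By Cauchy–Schwarz, each chord $Q_{i-1}Q_i$ is at least as long as the part of the path it spans. The chords total at most $\Gamma_\ell\le\Gamma_w$. ∎

## EC.2. Proof of Theorem 1: The Zipf Policy

Fix $x$ and $s\le\rho$. Let $p=n^{-s}$, $V=U_x(s)$ and $j=\lfloor n^s/L^4\rfloor$. We show that the reward is at least $\sqrt{2LVs}-O(\sqrt{\log L})$. The expected reward is nonnegative, so we may assume $j\ge1$.

On arrival, arm $a\le j$ is shown to each user independently with probability $q\ge1/(2aL^2)\ge pL^2/2$. Let $\alpha$ maximize (4) at $D=pI$, so that
$$\mathbb E(\mu_a(x)-\alpha^\top\mu_a)^2+\|\alpha\|^2/p=1-V.$$
Weight the reward observed on user $y$ by $\alpha_y/q$ and sum. The result differs from $\alpha^\top\mu_a$ by an error with mean square at most $2\|\alpha\|^2/q\le4/L^2$.

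Let $\eta_a^2$ be this mean square conditional on the design, and let $\tau_a$ be the variance that the design explains. Then $\sqrt{1-\tau_a}\le\sqrt{1-V}+\eta_a$, so $\tau_a\ge V-2\eta_a$. It follows that $\mathbb E\sqrt{\tau_a}\ge\sqrt V-2/\sqrt L$.

Given the designs, the posterior means are $\sqrt{\tau_a}z_a$ with i.i.d. standard normal $z_a$. The policy does at least as well as choosing the largest $z_a$ among $a\le j$. Exploration has mean reward zero, so the reward is at least
$$(1-1/L)\,b(j)\,(\sqrt V-2/\sqrt L)\ge\sqrt{2LVs}-O(\sqrt{\log L}).$$
Take the supremum over $s$ and average over $x$. ∎

## EC.3. Proof of Proposition 1: Local Priors

In both examples, for fixed $s<1$, the cell of $X$ will have $\Theta(n^s)$ users with probability $1-o(1)$. Fix $\delta<\min\{s,1-s\}$. We show that, with probability $1-o(1)$,
$$R_X(s+\delta)-\delta\le\Sigma_{XY}\le R_X(s-\delta)+\delta,\qquad U_X(s)\le R_X(s-\delta)+\delta.$$
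This implies (2), because monotonicity gives $\int_\delta^{1-\delta}(R_x(s-\delta)-R_x(s+\delta))\,ds\le2\delta$.

**Taxonomies.** Order the users so that every segment is an interval. Let $\mathcal P_s$ consist of consecutive blocks of length $2^{\lfloor s\log_2n\rfloor}$. Let $R_x(s)$ be the total variance of the segments that contain $x$ and have size at least $n^s$.

With probability $1-o(1)$ we have $|X-Y|\ge n^{s-\delta}$, which gives the upper bound on $\Sigma_{XY}$.

For the lower bound, fix an integer $1\le j\le1/\delta$. Consider the maximal segments whose variance, together with that of their ancestors, is at least $j\delta$. They are disjoint intervals. If $R_X(s+\delta)\ge j\delta$, then $X$ lies in one of length at least $n^{s+\delta}$. The probability of lying in such an interval within $n^s$ of an end is $O(n^{-\delta})$. Otherwise $Y$ lies in it too, and $\Sigma_{XY}\ge j\delta$. Take a union bound over $j$.

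Finally, apply Lemma 1(b) with $\Sigma''$ formed from the segments smaller than $n^{s-\delta}$. Each of its rows has fewer than $n^{s-\delta}$ nonzero entries.

**Radial mixtures.** Use cubes of side $2^{\lfloor s\log_2N\rfloor}$ and $R_x(s)=\nu_n[N^s,\infty)$. With probability $1-o(1)$ we have $N^{s-\delta/2}\le\|X-Y\|\le\sqrt d\,N^s$, which gives both bounds on $\Sigma_{XY}$. Apply Lemma 1(b) with $\Sigma''$ formed from the bandwidths below $N^{s-\delta}$. Its entries lie in $[0,1]$ and its row sums are $O(n^{s-\delta})$. ∎

## EC.4. Proof of Theorem 2: Nested Knockout

There are boundedly many labels, and stage $i$ needs $mk_i\le mn^{s_i-\varepsilon}$ users per cell. By (2) and Hoeffding's inequality, with probability $1-o(1)$ no cell of $X$ abandons a current tournament and $X$ is on no current panel. We work on this event.

**Step 1: The champion's reward.** Fix a plan and a user $x$, and condition on the panels. The bracket determines which panel each entrant $a$ would face in each cell containing $x$. Draw independent noise for every triple of arm, user and round. Then $\hat\mu_{a,i}$ and $Z_{a,i}$ are defined even for eliminated arms.

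The $Z_{a,i}$ are i.i.d. standard normal. For each $i$,
$$\mu_a(x)=\sum_{j\le i}c_{a,j}Z_{a,j}+\text{a centered Gaussian residual},\tag{5}$$
where $c_{a,j}=\operatorname{Cov}(\mu_a(x),Z_{a,j})$. The residual is independent of all scores of the first $i$ stages in the cells of $x$.

The champion $A$ is a function of these scores, and $\mathbb EZ_{A,i}=b(g_i)$. By symmetry of the bracket, $\mathbb E[Z_{a,i}\mathbf 1\{A=a\}]=b(g_i)/k_1$. Hence
$$\mathbb E[\mu_A(x)\mid\text{panels}]=\sum_ib(g_i)\,\frac1{k_1}\sum_ac_{a,i}.\tag{6}$$

**Step 2: The coefficients.** For $i\le j$, draw $Y\in C_{s_i}(X)$ and $Y'\in C_{s_j}(X)$ uniformly and independently given $X$. The pairs $(X,Y)$, $(Y,X)$ and $(Y,Y')$ have the same law. By (2), the quantities $\Sigma_{YY'}$, $R_Y(s_i)$, $\Sigma_{XY}$ and $R_X(s_i)$ therefore differ by $o(1)$ in $L^1$.

Each panel is a uniform $m$-subset of its cell, and panels of different stages are independent. Diagonal terms and noise contribute $O(1/m)$. So the covariance matrix of $(\hat\mu_{a,1},\dots,\hat\mu_{a,\ell},\mu_a(X))$, given $X$ and the panels, is within $o(1)$ in $L^1$ of that of Brownian motion at times $R_X(s_1),\dots,R_X(s_\ell),1$. This holds uniformly in $a$.

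If the plan is admissible for $X$, the first $\ell$ increments are at least $\varepsilon$. The Gram–Schmidt coefficients are uniformly continuous near this compact set of matrices. Thus $c_{a,i}=\sqrt{u_i-u_{i-1}}+o(1)$ in probability, with $u_i=R_X(s_i)$. Since $|c_{a,i}|\le1$, (6) shows that the policy earns $\sqrt{2L}$ times the mean value of the chosen plan, up to $o(\sqrt L)$.

**Step 3: Rounding.** For $0\le s\le\rho-2\varepsilon$, let $s^+$ be the point of $\mathcal G$ in $(s+\varepsilon,s+2\varepsilon]$. Put $\tilde R(s)=R_X(s^+)$. With probability $1-o(1)$ we have $U_X\le R_X+\varepsilon$ on $\mathcal G$. Then $U_X(h)\le\tilde R(h-2\varepsilon)+\varepsilon$ for $2\varepsilon<h\le\rho$, and Lemma 2 gives
$$\Gamma_w(U_X,\rho)\le\Gamma_w(\tilde R,\rho-2\varepsilon)+2\sqrt{2\varepsilon}.$$

Take a sequence within $\varepsilon$ of the supremum on the right. Replace each $s_i$ by $s_i^+$, and the final zero by $\varepsilon$. Each term falls by at most $\sqrt\varepsilon$.

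Next delete, one at a time, the stages whose variance increment is below $\varepsilon$. A deletion removes a term of size at most $\sqrt\varepsilon$ and does not decrease the others. What remains is an admissible plan of value at least $\Gamma_w(U_X,\rho)-O(\sqrt\varepsilon)$. ∎

## EC.5. Proof of Theorem 3: The First Lower Bound

Fix a round $t$ and a user $x$. Call rounds $t-w,\dots,t-1$ *steps* $1,\dots,w$, and let $a$ range over the $wk$ arms arriving in them. Let $\mathcal F_i$ contain the policy's random seed and all observations through step $i$.

Let $D_{a,i}$ be the design of $a$ through step $i$, and put
$$\tau_{a,i}=v_x(D_{a,i}),\qquad M_{a,i}=\mathbb E[\mu_a(x)\mid\mathcal F_i].$$
The design $D_{a,i}$ is $\mathcal F_{i-1}$-measurable. By Gaussian updating, $M_{a,0}=0$ and
$$M_{a,i}-M_{a,i-1}=\sqrt{\tau_{a,i}-\tau_{a,i-1}}\;z_{a,i}.$$
Here $z_{a,i}$ is standard normal given $\mathcal F_{i-1}$, except that we set it to zero when the variance increment vanishes. Arms arriving in round $t$ have posterior mean zero, so the reward is at most $\mathbb E\max_a(M_{a,w})_+$.

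Let $\lambda=1-1/L$ and $h_{a,i}=\frac\lambda{2L}\sum_{j=i}^wz_{a,j}^2$. Then
$$M_{a,i}\le\sqrt{2L/\lambda}\,\sum_{j\le i}\sqrt{(\tau_{a,j}-\tau_{a,j-1})(h_{a,j}-h_{a,j+1})}.\tag{7}$$

**Lemma 3 (Weighted Union Bound).** *If the weights $q_a\ge0$ are $\mathcal F_{i-1}$-measurable, then $\mathbb E\sum_aq_an^{h_{a,i}}\le L^{w/2}\,\mathbb E\sum_aq_a$.*

*Proof.* Condition successively, using $\mathbb E[\exp(\lambda z_{a,j}^2/2)\mid\mathcal F_{j-1}]\le(1-\lambda)^{-1/2}=\sqrt L$. ∎

Let $J_{a,i}$ be the rank of $\tau_{a,i}$ among the arms, largest first, with ties broken by index. The designs of any set of arms sum to at most $wI$. Averaging over the top $J_{a,i}$ arms and using Lemma 1(a) gives
$$\tau_{a,i}\le v_x\big((w/J_{a,i})I\big).\tag{8}$$

Define $Q=\sum_{i,a}n^{h_{a,i}}/J_{a,i}$ and $\delta=\log_n(wQ)\ge0$. The ranks are $\mathcal F_{i-1}$-measurable, so Lemma 3 gives $\mathbb EQ\le wL^{w/2}(1+\log(wk))$. By Jensen's inequality, $\mathbb E\sqrt{L\delta}=O(\sqrt{\log L})$.

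By the definition of $Q$, we have $w/J_{a,i}\le n^{-(h_{a,i}-\delta)}$. Since $J_{a,1}\le wk$, this gives $h_{a,1}\le\rho+\delta$. With (8), it also gives $\tau_{a,i}\le U_x(h_{a,i}-\delta)$ whenever $h_{a,i}>\delta$. Lemma 2 and (7) now yield, for all arms simultaneously,
$$M_{a,w}\le\sqrt{2L/\lambda}\,\big(\Gamma_w(U_x,\rho)+2\sqrt\delta\big).$$
Take expectations and average over $x$. ∎

## EC.6. Proof of Theorem 4: The Second Lower Bound

Fix $\varepsilon\in(0,1)$ and let $\eta=\max_{x\ne y}|\Sigma_{xy}|$. We use Gaussian concentration (Boucheron et al. 2013, Theorem 5.6): a $B$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $\exp(-u^2/2B^2)$.

**Lemma 4 (No Arm Pleases Too Many).** *Let $G$ be a centered Gaussian vector with covariance $\preceq\Sigma$, and put $\zeta_x=G_x/\sqrt{\operatorname{Var}G_x+\varepsilon}$. Fix $\delta>0$ and $\kappa\in[0,1]^n$. Except with negligible probability, uniformly in $\kappa$ and the covariance of $G$,*
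$$\sum_x\min\{1,\kappa_x\exp(\zeta_x^2/2)\}\le n^\delta\Big(1+\sum_x\kappa_x\Big).$$

*Proof.* Raise each $\kappa_x$ to at least $1/n$. This adds at most one to their sum. Let $f_x$ be the resulting summands and $F=\sum_xf_x$. A term with $f_x<1$ has $\zeta_x^2\le2L$.

Write $G$ as a linear image of a standard Gaussian vector. Let $c_x=f_x\zeta_x/\sqrt{\operatorname{Var}G_x+\varepsilon}$ if $f_x<1$, and $c_x=0$ otherwise. Almost everywhere, the gradient with respect to that vector satisfies
$$\|\nabla F\|^2\le c^\top\Sigma c\le\|c\|_2^2+\eta\|c\|_1^2\le\frac{2L}\varepsilon(F+\eta F^2).$$
So $\log(L+F)$ has squared Lipschitz constant at most $(2L/\varepsilon)(1/L+\eta)=o(L)$.

Since $\mathbb E\exp(\zeta_x^2/2)\le\sqrt{1+1/\varepsilon}$, the mean of $\log(L+F)$ is at most $\log(1+\sum_x\kappa_x)+o(L)$. By concentration, it exceeds its mean by $\delta L/2$ with negligible probability. ∎

We keep the notation of EC.5 and now display the user. Define
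$$e_{a,i}(x)=\frac1{2L}\sum_{j\le i}\frac{(M_{a,j}(x)-M_{a,j-1}(x))^2}{\tau_{a,j}(x)-\tau_{a,j-1}(x)+\varepsilon}.$$
For large $n$ we have $\lambda\ge1/(1+\varepsilon)$, so $e_{a,w}-e_{a,i-1}\le h_{a,i}$. Let $s$ range over the multiples of $\varepsilon$ in $[0,\rho]$, and let $K$ be the matrix of Lemma 1(c) for $p=n^{-s}$.

**Step 1: The beneficiaries of one observation.** Put
$$W_{a,i}(y)=\sum_x\min\{1,K_{xy}^2\,n^{e_{a,i}(x)-s}\}.$$
By Lemma 1(c), $W_{a,0}(y)\le1$. Given $\mathcal F_{i-1}$, the vector $M_{a,i}-M_{a,i-1}$ is centered Gaussian with covariance $\preceq\Sigma$.

Apply Lemma 4 at each step with $\delta=\varepsilon/(4w)$, taking the summands of $W_{a,i-1}(y)$ as $\kappa$. A union bound shows that $W_{a,i}(y)\le n^{\varepsilon/2}$ for all $a,i,y,s$, except with negligible probability. Also, $W_{a,i}(y)\le n$ always.

**Step 2: Counting well-tested arms.** Define the $\mathcal F_{i-1}$-measurable weights
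$$q_{a,i,s}(x)=\mathbf 1\{\tau_{a,i}(x)\ge U_x(s)+\varepsilon\}\,\min\{1,n^{e_{a,i-1}(x)-s}\}.$$
By Lemma 1(c), the indicator is at most $\varepsilon^{-1}\sum_yK_{xy}^2(D_{a,i})_y$. Since $K_{xy}^2\le1$,
$$\sum_{a,x}q_{a,i,s}(x)\le\varepsilon^{-1}\sum_{a,y}(D_{a,i})_y\,W_{a,i-1}(y).$$
There are at most $wn$ plays, so $\mathbb E\sum_aq_{a,i,s}(X)=O(n^{\varepsilon/2}/\varepsilon)$.

Apply Lemma 3 and Markov's inequality to these weights, and also to constant weights. With probability $1-o(1)$, at the user $X$ and for all $a,i,s$,
$$q_{a,i,s}\,n^{e_{a,w}-e_{a,i-1}}\le n^\varepsilon,\qquad e_{a,w}\le\rho+\varepsilon.\tag{9}$$

**Step 3: Conclusion.** Assume (9), fix an arm, and drop it from the notation. If $e_w\le\varepsilon$, Cauchy–Schwarz gives $M_w=O(\sqrt{\varepsilon L})$.

Otherwise, choose the grid point $s$ with $e_w-2\varepsilon\le s<e_w-\varepsilon$. Let $i$ be the first step with $e_i\ge e_w-\varepsilon$. Both $e_w-s$ and $e_w-e_{i-1}$ exceed $\varepsilon$. So (9) forces the indicator in $q_{a,i,s}$ to vanish, that is, $\tau_i<U_X(s)+\varepsilon$.

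Apply Cauchy–Schwarz separately to the steps up to $i$ and the steps after $i$:
$$\frac{M_w}{\sqrt{2L}}\le\sqrt{(U_X(s)+(w+1)\varepsilon)(s+2\varepsilon)}+\sqrt{(1+w\varepsilon)\varepsilon}\le\Gamma_1(U_X,\rho)+O(\sqrt\varepsilon).$$
All estimates are uniform over policies. Take expectations, and let $n\to\infty$ and then $\varepsilon\to0$. ∎

## EC.7. Proofs of Propositions 2 and 3

**Proposition 2.** By monotonicity and Lemma 2, applied in both directions, it suffices to show that $U_X(s)$ tends to the stated profile in probability for each $s\in(0,1)$.

The balanced taxonomy has an effect of variance $U(j/d)-U((j+1)/d)$ at each node of height $j<d$, and of variance $U(1)$ at the root. All users have the same learning curve. Form $\Sigma'$ from the nodes with at least $n^{s-\delta}$ leaves in Lemma 1(b), and with at least $n^{s+\delta}$ leaves in Lemma 1(d). In the second case the rank is at most $n^{1-s-\delta}$. We get $U(s+\delta)-o(1)\le U_x(s)\le U(s-\delta)+o(1)$, and continuity finishes the argument.

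For the embedding, form $\Sigma'$ from the coordinates $j\le n^{1-s}$. Then $\Sigma'_{xx}=U^\gamma(s)+o(1)$, and $\sum_y(\Sigma''_{xy})^2$ has mean at most $1+O(n^s/L^2)$. By Lemma 1(b), $U_X(s)\le U^\gamma(s)+o(1)$ in probability. Lemma 1(d), with the coordinates $j\le n^{1-s}/L$, shows that the average of $U_x(s)$ is at least $U^\gamma(s)-o(1)$. Together these give convergence.

For incoherence, the coordinates $j\le L$ contribute $O(\log L/L)$ to each $\Sigma_{xy}$. The others satisfy $\sum_{j>L}\lambda_j^2=O(L^{-3})$. Hoeffding's inequality and a union bound over pairs finish the proof. ∎

**Proposition 3.** Consider a cluster $C$ of size $n^s$. Its expected reward is at most the expected maximum of zero and the $C$-averages of $\mu_a$ over the available arms it has already tried. There are at most $w\min\{|C|,k\}$ such arms. In order of first use, their averages are i.i.d. centered Gaussians.

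For $s>\delta$, their variance is at most $U(s-\delta)+n^{-\delta}$, since at most $n^{s-\delta}$ entries in a row of $\Sigma$ exceed $U(s-\delta)$. Clusters with $s\le\delta$ earn $O(\sqrt{\delta L})+O(1)$. By uniform continuity of $U$, every cluster earns at most
$$\sqrt{2L}\,\big(\sqrt{U(s)\min\{s,\rho\}}+o(1)\big)\le\sqrt{2L}\,\big(\Gamma_1(U,\rho)+o(1)\big).$$
Now apply Proposition 2. ∎

## EC.8. Proof of Theorem 6: Conversions

Let $F_t$ be the expected fraction of users who fail to convert in round $t>w$. The clairvoyant failure rate is $1/((w+1)k+1)$. A learner who knows all older arms still has $F_t\ge(1-2^{-wk-1})/(wk+1)$, since a new arm fails with probability $1/2$. So the loss in round $t$ is $\Theta(F_t)$, and it suffices to study $F_t$.

An arm with posterior $N(M,1-u)$ fails with probability $\Phi(-M/\sqrt{2-u})$. For bounded $\beta\ge0$, we have $\Phi(-\sqrt{2\beta L})=n^{-\beta+o(1)}$.

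**Lower bound.** Suppose the loss is at most $n^{-r}$ along a sequence of $n$. Then some window $t-w,\dots,t$ has failure rate $O(n^{-r})$ in each round.

Enlarge the filtration of EC.5 so that showing $a$ to $y$ reveals all effects of $a$ on the path to $y$. For a user $x$, let $n^{s_{a,i}}$ be the size of the smallest subtree containing $x$ and some user assigned $a$ by step $i$. Now $\tau_{a,i}=U(s_{a,i})$, or zero if $a$ is unplayed, and $M_{a,i}$ is the sum of the revealed effects above $x$. Inequality (7) and Lemma 3 still hold. Let $f_{a,i}$ be the posterior failure probability of $a$ for $x$.

Call step $i$ *active* for $a$ if this subtree first appears or shrinks in that step. Then $a$ is assigned to some user $y$ in the new subtree, where it has never been shown. Hence $y$ has the same posterior for $a$ as $x$ does, and fails with conditional probability $f_{a,i-1}$. Different arms use different users. Summing over the $d+1$ subtrees containing $x$, and averaging over $x$ in the second inequality, gives
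$$\sum_{a\text{ active}}n^{-s_{a,i}}\le d+1,\qquad \mathbb E\sum_{a\text{ active}}n^{-s_{a,i}}f_{a,i-1}=O(d\,n^{-r}).$$

Apply Lemma 3 to these two sets of weights and to constant weights. Note also that the arm assigned to $X$ in round $t$ has $\mathbb Ef_w=O(n^{-r})$. By Markov's inequality, with positive probability that arm satisfies $h_1\le\rho+o(1)$, $f_w\le n^{-r+o(1)}$ and, at each active step,
$$h_i\le s_i+o(1),\qquad f_{i-1}\,n^{h_i-s_i}\le n^{-r+o(1)}.$$

Fix such an outcome for each $n$, and keep only its active steps. By (7), $f_i\ge n^{-\beta_i-o(1)}$. Pass to a subsequence on which $\ell$ is constant and $(s_i,h_i)$ converges. The limit satisfies (3), so $r\le r_w$.

**Upper bound.** Take a solution of (3) with $r=r_w$. We may assume $r>0$. For small $\varepsilon>0$, put $s_i'=\max\{s_i,\varepsilon\}$ and $h_i'=(h_i-\varepsilon)_+$. The corresponding $\beta_i'$ tend to $\beta_i$ as $\varepsilon\to0$.

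Run one tournament on each cohort. Its stage-$i$ cells are the subtrees of height $\lceil s_i'd\rceil$, and $g_i=m\lceil n^{h_i'-h_{i+1}'}\rceil$. Omit stages with zero variance increment, which leaves the $\beta_i'$ unchanged. Users on no panel receive their latest champion.

For large $n$ we have $k_1\le k$. Since $h_i'\le s_i'-\varepsilon$, all panels can be drawn except with negligible probability. Two further statements also hold except with negligible probability.

- For every stage-$i$ panel and every user $y$ of its cell, the average of $\Sigma_{yy'}$ over the panel is $U(s_i')+o(1)$. The cell average has this value by continuity. Hoeffding's (1963) bound $2\exp(-2m\delta^2)$ on a deviation $\delta$ applies to sampling without replacement. As in EC.4, all coefficients in (5) are therefore $\sqrt{u_i'-u_{i-1}'}+o(1)$.
- Every stage-$i$ winner has score at least $\sqrt{2L(h_i'-h_{i+1}')}$. A given group fails this test with probability at most $\exp(-\Omega(m/\sqrt L))$.

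By (5), a stage-$i$ survivor fails with probability at most $n^{-\beta_i'+o(1)}$ for each user of its cell. Stage $i$ uses at most a fraction $n^{h_i-s_i+o(1)}$ of the traffic. Hence
$$F_t\le n^{o(1)}\Big(n^{-\beta_\ell'}+\sum_in^{h_i-s_i-\beta_{i-1}'}\Big).$$
By (3), $\beta_\ell\ge r$ and $h_i-s_i-\beta_{i-1}\le-r$. Letting $\varepsilon\to0$ completes the proof. ∎
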